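# Optimal Iterated Filtering for the Chaotic Ricker Model with Small Process Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Likelihood-based inference is often thought to break down when the latent dynamics are chaotic and the process noise is small. We determine how much information the data carry in this regime for the Ricker model with Poisson counts. Our results hold for almost every growth rate with single-band chaos, a known sampling intensity $\phi$, and a known process noise $\sigma$ lying between two negative powers of the series length $N$. All orders are up to factors $N^{o(1)}$. The Fisher information about the growth rate is $Nq(\sigma)/\sigma^2$, where $q(\sigma)$ is the probability that two independent draws from the smoothing distribution both lie within $\sqrt\sigma$ of the critical point. For large $\phi$ this equals $N\sigma^{-3/2}$, and the optimal estimation error is $N^{-2}+\sigma^{3/4}N^{-1/2}$. For every $\phi>0$, an iterated filtering algorithm with an exact filter and geometrically cooled perturbations reaches a given accuracy with the smallest possible number of observations. Finitely many averages of bounded short-window features, recorded to root-$N$ precision, cannot beat the error $N^{-1}+(\sigma/N)^{1/2}$.

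*Keywords*: iterated filtering, partially observed Markov process, chaos, Fisher information, optimal rate.

## 1. Introduction

Partially observed Markov process (POMP) models are usually fitted by simulation. Full-information methods, such as iterated filtering (Ionides, Bretó, and King 2006; Ionides *et al.* 2015), perturb the parameters, filter the data and gradually cool the perturbations. Feature-based methods, such as synthetic likelihood (Wood 2010), compare summaries of the data with their simulated values. Nguyen (2023) sought a perturbation policy that makes iterated filtering converge at an optimal rate. That analysis assumes a well-behaved log-likelihood, and one of its benchmarks is the Ricker model.

The Ricker model is also the standard example in the case against full-information methods. When its skeleton is chaotic and the process noise shrinks, the likelihood becomes extremely rough (Wood 2010; Fasiolo, Pya, and Wood 2016), and classical asymptotics do not apply (Pisarenko and Sornette 2004). Before asking how fast such a likelihood can be climbed, one would like to know how much information it contains and whether cooling can extract it.

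Existing theory gives partial answers. McGoff *et al.* (2015) proved consistency of maximum likelihood for hyperbolic systems observed with noise. Hung (1995) noticed that near-critical stretches of a deterministic orbit are especially informative, and reported numerical errors of order $N^{-2}$. Baladi, Benedicks, and Schnellmann (2015) showed that long-run averages of chaotic unimodal maps respond to the parameter roughly like a square root. None of these works gives the information, or the optimal accuracy, as a function of the process noise and the observation noise.

We obtain three results. First, we identify the Fisher information, at every level of observation noise, through one functional of the smoothing distribution. Second, we show that this functional determines the sample size needed for a given accuracy, and we construct an iterated filtering algorithm that attains the bound. Third, we compute the functional for large counts, show that its exponent changes for small counts, and quantify the loss from using ordinary summaries.

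The information comes from rare passages near the maximum of the map. A passage at distance $x$ contributes about $x^{-2}$ to the score, until the process noise takes over at $x^2\approx\sigma$. What matters is how well the counts identify these passages. The proofs use the binding argument of Benedicks and Carleson (1985), which Baladi and Viana (1996) applied to random perturbations. They also use Gaussian integration by parts in the manner of Bismut (1984), and a coding inequality of Barron (1985).

Section 2 describes the model. Section 3 presents the algorithm and its optimality, Section 4 gives explicit rates, and Section 5 concludes. All proofs are in the Appendix.

## 2. Background of the chaotic Ricker model

On the logarithmic scale, with the density dependence normalized to one, the model is
$$X_t=f_\theta(X_{t-1})+\sigma Z_t,\qquad f_\theta(x)=\theta+x-e^x,\qquad Y_t\mid X\sim\text{Poisson}(\phi e^{X_t}).$$
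The $Z_t$ are independent standard normal variables, and the counts are conditionally independent. The unknown parameter is the log growth rate $\theta\in[2,\theta_{\max}]$. We start the process at $X_{-N}=0$, observe $Y_{1:N}$, and write $P_{\theta,\sigma}$ for the law. The intensity $\phi>0$ is fixed and known. The noise $\sigma=\sigma_N$ is known and satisfies
$$N^{-1/\alpha}\le\sigma\le N^{-\alpha}\tag{1}$$
for an arbitrary fixed $\alpha\in(0,1/4]$. Perturbing $\theta$ independently at each step, with variance $\tau^2-\sigma^2$, turns $P_{\theta,\sigma}$ into $P_{\theta,\tau}$.

Each $f_\theta$ has negative Schwarzian derivative and maps $I=[\theta_{\max}-e^{\theta_{\max}},\theta_{\max}]$ into its interior. Its critical point is $0$. Put
$$c_k=f_\theta^k(0),\qquad \Delta_k=(f_\theta^{k-1})'(c_1),\qquad J=[c_2,c_1].$$
Let $\mathcal C$ be the set of $\theta$ with *single-band chaos*: $c_2<0$, and every subinterval of $J$ has an iterate equal to $J$. For large $\theta_{\max}$, this set has positive measure by the construction of Jakobson (1981); see Thunberg (2001) for the Ricker family.

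**Assumption 1.** *There are $C,\lambda>0$ such that, for all $k\ge1$:*

*(i) $|\Delta_k|\ge C^{-1}e^{\lambda k}$;*

*(ii) $|c_k|\ge C^{-1}k^{-C}$;*

*(iii) $f_\theta^k(U)\supset J$ for every interval $U\subset I$ with $|U|\ge Ce^{-\lambda k}$;*

*(iv) $\mathcal T=\sum_{i\ge1}1/\Delta_i\neq0$.*

The next lemma collects known results from one-dimensional dynamics.

**Lemma 1.** *Assumption 1 holds for almost every $\theta\in\mathcal C$.*

## 3. Proposed iterated filtering and its optimality

For the stationary model with process noise $\tau$, define the *overlap*
$$q_\theta(\tau)=E\big[P(X_0^2\le\tau\mid Y_{-\infty:\infty})^2\big].$$

**Theorem 1.** *For almost every $\theta\in\mathcal C$, every $\phi>0$ and every $\sigma$ satisfying (1), the Fisher information about $\theta$ in $Y_{1:N}$ is*
$$N^{1+o(1)}\,q_\theta(\sigma)/\sigma^2.$$

When the target accuracy exceeds $\sigma$, Fisher information no longer describes the problem. The algorithm below covers both regimes. Put
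$$L=\log N,\quad \ell=\log L,\quad \Lambda=e^{\ell^6},\quad h=\lceil\ell^7\rceil,\quad M=\lceil L^5\rceil.$$
Hats denote quantities computed at the current estimate $\hat\theta$. For $m=j+h$, define a polynomial in $z_{j+1},\dots,z_m$ by
$$\Psi(z)=(z_m-e^{\hat c_m})^2\Big(1-\frac{1}{he^{2\theta_{\max}}}\sum_{k=j+1}^m(z_k-e^{\hat c_k})^2\Big)^{h^2}.$$
Obtain $\tilde\Psi(y)$ by expanding $\Psi$ and replacing each $z_k^n$ by $y_k(y_k-1)\cdots(y_k-n+1)/\phi^n$. Then $E[\tilde\Psi(Y)\mid X]=\Psi(e^X)$.

**Algorithm 1** (Iterated filtering of critical passages)

Input: $Y_{1:N}$, $\sigma$, $\phi$, $\theta_{\max}$.

1. Set $R=N^{-1/3}$. Let $\hat\theta$ be $\sum_tY_t/(N\phi)$, rounded to a multiple of $R/\Lambda$.
2. Set the perturbed noise level to $\tau=\max(\sigma,R/\Lambda)$.
3. Let $m$ be the first index with $\tau|\hat\Delta_m|\ge\Lambda^{-2}$. Stop unless $h<m\le L^2$. Set $j=m-h$ and $\varepsilon^2=\Lambda^{-3}/|\hat\Delta_j|$.
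4. Filter: set $w(y)=P_{\hat\theta,\tau}(|X_0|\le\varepsilon\mid Y_{-M:j}=y)$, with $w(y)=0$ if a count exceeds $L^2$.
5. Let $T=w(Y_{-M:j})\tilde\Psi(Y_{j+1:m})$. Let $\bar T$ be its average over all translates of the window that fit in the data.
6. For each multiple $\theta$ of $R/(2\Lambda)$ within $R$ of $\hat\theta$, simulate a series from $P_{\theta,\tau}$ and compute the same average $\bar T_\theta$.
7. Replace $\hat\theta$ by a minimizer of $|\bar T_\theta-\bar T|$, and halve $R$. If $R>N^{-3}$, return to line 2.

Output: $\hat\theta$.

Lines 6 and 7 are a step of indirect inference (Gouriéroux, Monfort, and Renault 1993), with a statistic that the filter rebuilds at each scale. For an accuracy $\delta$, define
$$\mathcal I_N(\theta,\delta)=N\,\frac{\delta^2}{(\delta\vee\sigma)^2}\;q_\theta(\delta\vee\sigma).$$

**Theorem 2.** *Let $\phi>0$ and $\gamma\in(0,1)$. Suppose that (1) holds and that $0<\delta=\delta_N\le N^{-\alpha}$.*

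*a) For almost every $\theta\in\mathcal C$, if $\mathcal I_N(\theta,\delta)\ge N^\gamma$ for all large $N$, then Algorithm 1 satisfies $P_{\theta,\sigma}(|\hat\theta-\theta|\le\delta)\to1$.*

*b) For every sequence of estimators $\tilde\theta$,*
$$\int_{\mathcal C}P_{\theta,\sigma}(|\tilde\theta-\theta|\le\delta)\;1\{\mathcal I_N(\theta,\delta)\le N^{-\gamma}\}\,d\theta\to0 .$$

Two remarks are in order. The algorithm uses neither $\delta$ nor the constants in Assumption 1, so one run is optimal for all accuracies. Also, part b) excludes improvement on any fixed set of parameters of positive measure, which is stronger than a worst-case bound.

## 4. Explicit rates

### 4.1. Full-information inference

**Theorem 3.** *For almost every $\theta\in\mathcal C$ there are $C_\theta,\phi_0(\theta)<\infty$ such that the following hold as $\tau\to0$.*

*a) For every $\phi>0$, $\ \tau^{1+o(1)}\le q_\theta(\tau)\le\tau^{\max(1/2,\,1-C_\theta\phi)-o(1)}$.*

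*b) For $\phi\ge\phi_0(\theta)$, $\ q_\theta(\tau)=\tau^{1/2+o(1)}$.*

Substitution in Theorems 1 and 2 gives the following.

**Corollary 1.** *Assume (1). For almost every $\theta\in\mathcal C$, up to factors $N^{o(1)}$:*

*a) If $\phi\ge\phi_0(\theta)$, the Fisher information is $N\sigma^{-3/2}$. The optimal error, in the sense of Theorem 2, is*
$$N^{-2}+\sigma^{3/4}N^{-1/2}.$$

*b) For every $\phi>0$, the Fisher information lies between $N\sigma^{-1}$ and $N\sigma^{-1-C_\theta\phi}$. The error of Algorithm 1 is at most $N^{-1}+(\sigma/N)^{1/2}$.*

The information per observation therefore diverges as the process noise vanishes, however small the counts are. The sampling effort changes the exponent of this divergence.

### 4.2. Feature-based inference

**Theorem 4.** *Assume (1). Fix a number of features, each a function of at most $M$ consecutive counts and bounded by one in absolute value. The features may depend on $N$. Suppose $\tilde\theta$ uses only their sample averages, rounded to multiples of $N^{-1/2}$. Then for every $\gamma>0$,*
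$$\int_{\mathcal C}P_{\theta,\sigma}\Big(|\tilde\theta-\theta|\le N^{-\gamma}\big\{N^{-1}+(\sigma/N)^{1/2}\big\}\Big)\,d\theta\to0 .$$

For example, take $\phi\ge\phi_0(\theta)$ and $\sigma=N^{-1}$. Such summaries cannot improve on the error $N^{-1}$, whereas Algorithm 1 attains $N^{-5/4}$. At $\sigma=N^{-2}$ the two figures are $N^{-1}$ and $N^{-2}$.

## 5. Conclusion

For the single-band chaotic Ricker model under (1), the roughness of the likelihood reflects real information. We have measured that information up to subpolynomial factors and shown that geometric cooling can recover it.

Several questions remain. We have not shown that $q_\theta$ obeys an exact power law for $\phi<\phi_0(\theta)$. The theory does not cover multi-band chaos or unknown $\sigma$ and $\phi$. The filter in line 4 is assumed exact, and we do not bound the number of particles needed to approximate it. The tuning sequences were chosen for the proofs, and we make no claim about short series.

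## A. Proofs

*Proof of Lemma 1.* Put $z=e^x$ and $v(z)=\operatorname{sign}(z-1)(1-ze^{1-z})^{1/2}$. This change of variable does not depend on $\theta$. It turns $f_\theta$ into the even analytic map $u\mapsto v(e^{\theta-1}(1-u^2))$ of $[-1,1]$, which fixes $-1$. With $t=z-1\ge-1$, the Schwarzian derivative of $v$ is
$$\frac{3t^2}{8(e^t-1-t)^2}-\frac{t^2-2t+3}{2t^2}.$$
This is nonpositive, because $2(e^t-1-t)/t^2\ge e^{t/3}$ and $e^{2t/3}(t^2-2t+3)\ge3$.

We thus have an analytic family of S-unimodal maps, with an attracting fixed point at $\theta=1$. In such a family, almost every parameter without an attracting cycle satisfies (i), (ii) and (iv) (Avila and Moreira 2003, Theorem A and Lemma 5.6).

Condition (i) implies uniform hyperbolicity on periodic orbits (Nowicki and Sands 1998). For a topologically exact map, this implies that the components of $f^{-k}(V)$ shrink exponentially, uniformly over all sufficiently short intervals $V$ (Rivera-Letelier 2020). Intervals of a fixed length cover $J$ in bounded time, so (iii) holds for $U\subset J$. Finally, a fixed iterate maps $I$ into $J$, and $|f(U)|\ge c|U|^2$. □

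**Conventions.** Fix $\theta_0$ satisfying Assumption 1, and write $f=f_{\theta_0}$ and $q=q_{\theta_0}$. Positive constants $c,C$ may change from line to line. Until Lemma 8 they depend on $\theta_0$ only through the constants in (i)–(iii). We take $N$ large and write
$$A\lesssim B\ \text{ if }A\le e^{C\ell^5}B,\qquad A\preceq B\ \text{ if }A\le\Lambda^CB .$$
Powers of $L$ are $\lesssim1$, and $e^{C\ell^5}\ll\Lambda\ll\Lambda^C\ll e^{ch}=N^{o(1)}$. A quantity is *negligible* if it is $O(N^{-K})$ for every $K$. Put $b=\lceil L^2\rceil$. The time origin may be moved anywhere in $[-N/2,N]$.

We consider pairs $p=(\theta,s)$ with $s$ in the range (1) and $|\theta-\theta_0|\le2\Lambda s$. Under $P_p$,
$$X_t=f(X_{t-1})+\omega_t,\qquad \omega_t=\theta-\theta_0+sZ_t.$$
Let $\Omega$ be the event that $|Z_t|\le L^2$ up to the last time considered, so that $P(\Omega^c)\le e^{-L^4/3}$. On $\Omega$ the path is *tame*: it stays in $I$, and $|\omega_t|\le\eta:=3\Lambda s$. A count above $L^2$ has negligible probability. Write $D_{i,t}=\prod_{i\le k<t}f'(X_k)$.

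**Lemma 2.** *There is $K$ with the following property. Let $x_k=f(x_{k-1})+\omega_k$ in $I$ and $\xi=x_0^2+\max|\omega_k|$. Let $n$ be large and $k\le n$, and suppose $\xi|\Delta_i|\le n^{-K}$ for $1\le i<k$. Then $D_{1,k}=(1+O(1/n))\Delta_k$ and*
$$x_k-c_k=\Delta_k\Big\{f(x_0)-c_1+\sum_{i\le k}\frac{\omega_i}{\Delta_i}+O(\xi/n)\Big\}=O(\xi|\Delta_k|).$$

*Proof.* By induction and (ii), $\sum_{1\le i<k}|x_i-c_i|/|c_i|\le1/n$ when $K$ is large. Since $|f''/f'|\le C/|x|$, a product of slopes taken between the two orbits from time $i$ to time $k$ equals $(1+O(1/n))\Delta_k/\Delta_i$. Unroll the recursion for $x_k-c_k$ and use $\sum1/|\Delta_i|<\infty$. □

For $d\le1/\Lambda$, call time $t$ *$d$-bound with index $k$* if $1\le k\le b$ and $(X_{t-k}^2+\eta)|\Delta_k|\le d$.

**Lemma 3.** *Consider a tame path.*

*a) If $\rho=\min_{i\le k<t}|X_k|\ge\sqrt s$, then $|D_{i,t}|\gtrsim\rho\,e^{c(t-i)}$.*

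*b) If $t$ is not $d$-bound, there is $u\in[t-b,t]$ with*
$$\frac1{s|D_{u,t}|}+\sum_{u\le i<t}\frac1{|X_i||D_{i,t}|}\lesssim\frac\Lambda d .$$

*Proof.* Put $\delta_*=e^{-\ell^2}$ and cut the path into consecutive pieces. A piece starting at time $i$ has one of three types.

*Type 1: $|X_i|<\delta_*$.* Put $\xi=X_i^2+\eta$. The length is the first $k$ with $\xi|\Delta_k|>b^{-K}$, so $k\le C\log(1/\xi)$. By Lemma 2, $|D_{i,i+n}|\asymp|X_i||\Delta_n|$ for $1\le n\le k$. If $X_i^2\ge s$, the derivative over the piece is at least $\xi^{-1/3}\ge Le^{ck}$.

The other pieces have length at most $\ell^3$. Over that time the perturbations move the path by at most $N^{-c}$, so we may ignore them. By (iii), a subinterval of $I$ on which $f^k$ is monotone has length at most $Ce^{-\lambda k}$.

*Type 2: the path first enters $(-\delta_*,\delta_*)$ after $k\le\ell^3$ steps.* The piece ends there. The corresponding inverse branch $\psi$ of $f^k$ extends to $(-v,v)$, where $v=\min_{1\le n\le k}|c_n|\ge\ell^{-C}$. The negative Schwarzian derivative makes $|\psi'|^{-1/2}$ concave, so $\psi$ has bounded distortion on $(-v/2,v/2)$. The length bound then gives $|D_{i,i+k}|\ge\ell^{-C}e^{\lambda k}$.

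*Type 3: neither case occurs.* Then $|D_{i,i+k}|\ge e^{\lambda\ell^3/2}$ for some $k\le\ell^3$, and the piece ends at that $k$. Otherwise the interval of radius $\delta_*\ell^{-4}e^{-\lambda\ell^3/2}$ about $X_i$ would keep bounded distortion and avoid $0$ for $\ell^3$ steps, contradicting the length bound.

Each type 2 piece is followed by a type 1 piece, which pays for the factor $\ell^{-C}$. The finished pieces therefore contribute $\gtrsim e^{c\cdot\text{length}}$ together. An unfinished last piece of type 2 or 3 contributes at least $(c\delta_*)^{\ell^3}\gtrsim1$. One of type 1, started at $i'$, contributes at least $c|X_{i'}||\Delta_{t-i'}|$. This proves a).

For b), let $u-1$ be the last time in $[t-b,t)$ with $X_{u-1}^2\le\eta$, and let $u=t-b$ if there is none. A type 1 piece started at $i'\ge u$ contributes at least $cb^{-K}/|X_{i'}|$ if finished, and at least $cd/|X_{i'}|$ if not. Cutting from any $i\in[u,t)$ gives $|X_i||D_{i,t}|\gtrsim d$. If $u=t-b$, it also gives $|D_{u,t}|\gtrsim de^{cb}\ge d/s$. Otherwise, cut from $u-1$ and omit the factor $f'(X_{u-1})$, which gives $|D_{u,t}|\gtrsim d/\eta$. □

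Applying a) to the critical orbit gives
$$|\Delta_n/\Delta_k|\gtrsim e^{c(n-k)},\qquad 1\le k\le n\le2b.\tag{2}$$
By Lemma 2, a time $t$ that is $d$-bound with index $k$ therefore has $|X_t-c_k|\le Cd$. In particular, $t$ is not $\Lambda^{-1}$-bound when $|X_t|\le\Lambda^{-4}$.

Call a function $H\ge0$ of the path *regular* if $|\partial_iH|\le L^3H/|x_i|$ on $I$. Likelihoods of counts bounded by $L^2$ are regular. So are their nonnegative combinations, also after division by $x_i^2+s$. Let $\pi_H$ be the density of the measure $E[H;X_t\in\cdot\,]$. Let $\pi_H^d$ be the part carried by paths in $\Omega$ for which $t$ is not $d$-bound. Put $J'=\{x\in J:\operatorname{dist}(x,\partial J)\ge\sqrt s\}$.

**Lemma 4.** *The following hold, also conditionally on any state in $I$ at least $3b$ steps earlier.*

*a) Let $H$ be regular and depend on times before $t$. Then $\pi_H^d(x)\lesssim\pi_H(x')$ for $|x-x'|\le d/\Lambda^2$. Hence $\pi_H^d\preceq E[H]/d$.*

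*b) Suppose $\varepsilon\le\Lambda^{-5}$ and $(\varepsilon^2+\eta)|\Delta_k|\le C/\Lambda$. Let $W$ be a nonnegative combination of likelihoods of counts bounded by $L^2$, at times up to $k$. Consider the $W$-weighted density of $(X_0,Z_{1:k})$ relative to Lebesgue measure times Gaussian measure. On the set $\{|x|\le2\varepsilon,\ |z_i|\le L^2\}$, its part on $\Omega$ at any point is $\lesssim$ its value at any other. In particular, for intervals $U,U'\subset[-2\varepsilon,2\varepsilon]$,*
$$E[W;\Omega,X_0\in U]/|U|\lesssim E[W;X_0\in U']/|U'|.\tag{3}$$

*c) There is $r=\lceil C\ell^6\rceil$ with the following property. If $H$ is the likelihood of some counts $y_i\le L^2$ before time $t$, then on $J'$,*
$$\pi_H\succeq\exp\Big(-C\sum_{t-r\le i<t}y_i\Big)E[H;\Omega].$$

*Proof.* a) Fix the index $u$ of Lemma 3b), at the price of a factor $b+1$, and fix all noise variables except $\omega_u$. The density is a sum over the roots $\omega_u$ of $X_t=x$. Each term is $H$ times the Gaussian density of $\omega_u$, divided by $|D_{u,t}|$.

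Move $\omega_u$ away from a root. While $\sum_{u\le i<t}|\delta X_i|/|X_i|\le L^{-4}$, every $D_{i,t}$ stays within a factor $2$, so $|\delta X_i|\le2|\delta X_t|/|D_{i,t}|$. By Lemma 3b) this lasts until $X_t$ reaches $x'$, and then $|\delta\omega_u|\le sL^{-4}$. All three factors have changed by bounded ratios. Distinct roots lie on distinct monotone branches, so the correspondence is injective. Integration over $x'$ gives the second claim.

b) On these paths $\sum_{0\le i\le k}|X_i-c_i|\lesssim1/\Lambda$. Replacing $X_{0:k}$ by $c_{0:k}$ therefore changes $W$ by at most a factor $2$, and leaves a regular function of the past. Apply a) with $d=1/\Lambda$, and note that $Z_{1:k}$ is independent of the past.

c) The last $r$ counts weight tame paths by factors whose ratios are at most $\exp(Cr+C\sum y_i)$, so we may omit them. Put $u=t-r$, $d=\Lambda^{-11}$ and $\mu=E[H;\Omega]$. We claim that the weighted law of $X_u$ dominates a mixture of measures $\mu\Lambda^{-C}\mathrm{Leb}|_U$, over intervals with $|U|\ge\Lambda^{-C}$.

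If half of $\mu$ lies on paths where $u$ is not $d$-bound, the claim follows from a). Otherwise some index $k$ carries mass at least $\mu/(2b)$. Apply b) at time $u-k$ with $\varepsilon^2=d/|\Delta_k|$. The weighted density there is $\gtrsim\mu/\varepsilon$ on $[\varepsilon/2,\varepsilon]$. For fixed small noises, the map from this interval to $X_u$ has derivative of order $\varepsilon|\Delta_k|$, so its image has length of order $d$. The claim follows.

By (iii), $f^r(U)\supset J$. Small noises move the image by at most $\eta e^{Cr}<\sqrt s$, and the derivative is at most $e^{Cr}$. □

Taking $H=1$ gives
$$\varepsilon\preceq P(|X_t|\le\varepsilon)\preceq\varepsilon,\qquad N^{-C}\le\varepsilon\le1.\tag{4}$$
Part c) is also a Doeblin condition. Hence there is $B=\lceil\Lambda^C\rceil$ such that the chain forgets a starting state in $I$ within $B/2$ steps, up to negligible total variation.

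The function $V=x^2+Ce^{2x}$ satisfies $E[V(X_1)\mid X_0=x]\le V(x)-|x|+C'$. So the stationary law exists and has a bounded first moment. Looking back $e^{L^2}$ steps, and using $f(x)\ge x+1$ for $x<0$, shows that it gives negligible mass to $I^c$. On our windows it is therefore negligibly far from $P_p$.

We use two facts about the functional $E[P(A\mid\mathcal F)^2]$. First, it equals the supremum of $E[2w1_A-w^2]$ over $\mathcal F$-measurable $w\in[0,1]$, so it is stable in total variation. Second, for the Poisson weights $g$,
$$\sum_y\frac{\max_{x\in I}g(y\mid x)^2}{\min_{x\in I}g(y\mid x)}\le e^{C\phi},\tag{5}$$
with $C$ depending only on $I$. Omitting $n$ counts from $\mathcal F$ thus costs at most a factor $e^{C\phi n}$ and a negligible term.

Put $A_\varepsilon=\{|X_0|\le\varepsilon\}$, let $\mathcal G$ be generated by $(X_{-M},Y_{-M:b},X_b)$, and define
$$Q_p(\varepsilon)=E_p[P_p(A_\varepsilon\mid\mathcal G)^2].$$
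By the Markov property, adding all states and counts outside the window changes nothing. By (4), $\varepsilon^2\preceq Q_p(\varepsilon)\preceq\varepsilon$. Call $j$ *adapted* to $\varepsilon$ if $\Lambda^{-4}\le\varepsilon^2|\Delta_j|\le\Lambda^{-2}$. Such a $j$ exists because $|\Delta_{k+1}/\Delta_k|\le C$.

**Lemma 5.** *Let $s\le\varepsilon^2\le\varepsilon'^2\le e^{-h}$, and let $j$ be adapted to $\varepsilon$. Then*
$$Q_p(\varepsilon)\preceq E[P(A_\varepsilon\mid Y_{-M:j})^2],\qquad Q_p(\varepsilon')\preceq(\varepsilon'/\varepsilon)^2Q_p(\varepsilon).\tag{6}$$
*If also $\varepsilon\le e^{-h}$, then*
$$\big\|E[(X_0^2+\varepsilon^2)^{-1}\mid\mathcal G]\big\|_2\preceq Q_p(\varepsilon)^{1/2}/\varepsilon^2.\tag{7}$$

*Proof. The right endpoint.* Reveal $X_j$, and use (5) to omit the $r$ counts before it. Let $\mathcal F$ be generated by $(X_{-M},Y_{-M:j-r-1})$. We may replace $A_\varepsilon$ by $A'=A_\varepsilon\cap\Omega\cap\{|X_0|\ge\varepsilon^2\}$, at a cost $\preceq\varepsilon^2$.

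Outside a negligible event, Lemma 4c) shows that the density of $X_j$ given $\mathcal F$ is $\succeq1$ on $J'$. Let $\beta$ be the part of this density carried by $A'$. It is supported in $J'$, since (ii) at times $j-1$ and $j-2$ gives $\operatorname{dist}(c_j,\partial J)\ge b^{-C}$. For fixed noises, the map $X_0\mapsto X_j$ is at most two-to-one, with derivative of order $|X_0||\Delta_j|$. Lemma 4b) and convexity give
$$\int\beta^2\lesssim\frac{P(A_\varepsilon\mid\mathcal F)^2}{\varepsilon^2}\int_{\varepsilon^2}^{\varepsilon}\frac{dx}{x|\Delta_j|}\preceq P(A_\varepsilon\mid\mathcal F)^2 .$$
Thus $Q_p(\varepsilon)\preceq E[P(A_\varepsilon\mid\mathcal F_2)^2]$, where $\mathcal F_2$ is generated by $(X_{-M},Y_{-M:j})$.

*The left endpoint.* Let $\mathcal F_1$ be generated by $Y_{-M:j}$. Consider the cuts $t=-4bk$ for $1\le k\le b$. Call a cut *clear* if $X_t\in J'$, $t$ is not $d$-bound, and the $r$ counts before $t$ sum to at most $Cr$. Tame paths lie within $C\eta$ of $J$ after boundedly many steps. So for $d=\Lambda^{-C}$ with $C$ large, Lemma 4a) shows that a cut is clear with probability $1-o(1)$, given the past up to the previous cut. Outside a negligible event, $\Omega$ holds and $99\%$ of the cuts are clear.

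By Markov's inequality, the same holds conditionally on $\mathcal F_1$ and on $\mathcal F_2$, outside a negligible event. If $P(A_\varepsilon\mid\mathcal F_2)\ge\varepsilon^2$, averaging over the cuts gives one cut $t$ with
$$P(\Omega,\ t\text{ clear}\mid\mathcal F_1)\ge\tfrac12,\qquad P(\Omega,\ t\text{ clear}\mid\mathcal F_2,A_\varepsilon)\ge\tfrac12 .$$
Consider the prediction densities of $X_t$ given $Y_{-M:t-1}$, with and without $X_{-M}$. By Lemma 4, both are $\succeq1$ on $J'$, and their clear parts are $\preceq1$. Let $u(x)$ be the probability of the observed $Y_{t:j}$ given $X_t=x$. Let $v(x)$ be the probability of these counts together with $A_\varepsilon$. Bayes' formula gives
$$P(A_\varepsilon\mid\mathcal F_2)\preceq\frac{\int_{J'}v}{\int_{J'}u}\preceq P(A_\varepsilon\mid\mathcal F_1).$$
The additive costs $\preceq\varepsilon^2$ are absorbed by (4). This proves the first bound in (6).

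For the second, let $j'$ be adapted to $\varepsilon'$. By (3), $P(A_{\varepsilon'}\cap\Omega\mid Y_{-M:j'})\lesssim(\varepsilon'/\varepsilon)P(A_\varepsilon\mid Y_{-M:j'})$ when the counts are at most $L^2$. Apply the first bound at $\varepsilon'$.

For (7), sum $\varepsilon'^{-2}Q_p(\vareps'{})^{1/2}$ over dyadic $\varepsilon'\ge\varepsilon$. The range $X_0^2>e^{-h}$ contributes at most $e^h\le1/\varepsilon$. □

In particular, $q(s)$ and $Q_{(\theta_0,s)}(\sqrt s)$ agree up to factors $\Lambda^C$.

**Integration by parts.** Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Put $\zeta_t=\prod_{t-b\le i<t}\zeta(X_i/\sqrt s)$. For a smooth function $\Phi$ of the path, the chain rule gives
$$\partial_{\omega_t}\Phi=(1-\zeta_t)\partial_{\omega_t}\Phi+\frac{\zeta_t}{D_{t-b,t}}\partial_{\omega_{t-b}}\Phi-\zeta_t\sum_{t-b\le i<t}\frac{\partial_i\Phi}{D_{i,t}} .$$
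Integrating the first two terms by parts yields
$$E[\partial_{\omega_t}\Phi]=E[\Phi S_t]-E\Big[\zeta_t\sum_{t-b\le i<t}\frac{\partial_i\Phi}{D_{i,t}}\Big],\tag{8}$$
where
$$S_t=\frac{(1-\zeta_t)Z_t}{s}+\frac{\zeta_tZ_{t-b}}{sD_{t-b,t}}+\sum_{t-b\le i<t}\frac{\zeta_t(f''/f')(X_i)-\partial_i\zeta_t}{D_{i,t}} .$$
Summing (8) over $t$ gives $\partial_\theta E\Phi$. For $\partial_sE\Phi$, multiply the last term of (8) by $Z_t$, and replace $S_t$ by $Z_tS_t-(1-\zeta_t)/s$.

Both versions have mean zero given the past before $t-b$. By Lemma 3a), both satisfy, on $\Omega$,
$$|S_t|\lesssim\sum_{t-b\le i<t}\frac1{X_i^2+s},\qquad \frac{\zeta_t}{|D_{i,t}|}\lesssim\sum_{t-b\le k<t}\frac1{\sqrt{X_k^2+s}} .\tag{9}$$
Their fourth moments are at most $e^{CL^3}$, so $\Omega^c$ contributes negligibly. Times more than $B/2$ steps before the support of $\Phi$ also contribute negligibly: write $E[\partial_{\omega_t}\Phi]=E[\Phi Z_t]/s$ and use forgetting.

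**Lemma 6.** *The Fisher information about $\theta$, or about $s$, in $n\le N$ consecutive counts is $\preceq nQ_p(\sqrt s)/s^2$.*

*Proof.* Apply (8) to the likelihood of the counts. The score is $E[\sum_tU_t\mid Y]$, where
$$U_t=S_t-\zeta_t\sum_i(Y_i-\phi e^{X_i})/D_{i,t}$$
and the sum runs over observed times in $[t-b,t)$. At most $n+B$ times matter. The earlier terms are negligible in $L^1$ by forgetting, and hence in $L^2$ by interpolation.

Split the times into residue classes modulo $M+2b$. For one class, reveal all counts, and reveal the states at the endpoints of the consecutive blocks $[t-b-M,t+b]$. This can only increase the $L^2$ norm of the conditional expectation. By the Markov property, the conditional expectation of $U_t$ depends only on its own block, and these variables are martingale differences.

By (9) and (7), each has norm $\preceq Q_p(\sqrt s)^{1/2}/s$. The observation term has norm $\lesssim s^{-1/2}$, which is covered by the same bound. Sum over the classes. The argument for $s$ is identical. □

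For $\tau$ in the range (1), define
$$\mathcal S=\{(\theta,\tau):|\theta-\theta_0|\le2\Lambda\tau\}\cup\{(\theta_0,s):N^{-1/\alpha}\le s\le\tau\}.$$
Along any simple path in $\mathcal S$, we have $\int s^{-1/2}\preceq\sqrt\tau$ and $\int s^{-1}\preceq1$.

**Lemma 7.** *Let $e^{ch}\tau\le\varepsilon^2\le e^{Ch}\tau$, let $j$ be adapted to $\varepsilon$, and put $\bar Q=\sup_{\mathcal S}Q_p(\varepsilon)$. Define $w$ as in line 4 of Algorithm 1, under any $p_*\in\mathcal S$. Put $W=E[w\mid X]$ and*
$$\mu(p)=E_p\big[W\{1-\zeta(X_0/\varepsilon)\}\big].$$
*Then for all $p\in\mathcal S$,*
$$\mu(p)\asymp\mu(p_*)\succeq\bar Q,\qquad E_pw^2\preceq\bar Q\preceq Q_p(\varepsilon).$$

*Proof.* By Lemma 5, $\mu(p_*)\succeq Q_{p_*}(\varepsilon)\succeq\varepsilon^2$. Differentiate $\mu$ using (8) and (9), and consider the terms involving $1/(X_i^2+s)$.

- For $i=0$, (3) gives the bound $\lesssim\mu/(\varepsilon\sqrt s)$.
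- For $i<0$, use $W\le1$ and Lemma 4a) with $H=1/(X_i^2+s)$. The bound is $\preceq\varepsilon/\sqrt s$.
- For $0<i\le j$, we have $|X_i|\ge b^{-C}$, so the bound is $\lesssim\mu$.

The last term of (8) is $\preceq\mu/(\varepsilon\sqrt s)$, up to a negligible term. Hence $|\mu'|\preceq(\mu/\varepsilon+\varepsilon)/\sqrt s$ along $\mathcal S$. Since $\sqrt\tau\le e^{-ch}\varepsilon$, Gronwall's inequality gives $\mu(p)\asymp\mu(p_*)$.

By Lemma 6, the laws of $Y_{-M:j}$ at any two points of $\mathcal S$ are at Hellinger distance $\preceq\bar Q^{1/2}$. Since $0\le w\le1$ and $E_{p_*}w^2\le\bar Q$, we get $E_pw^2\preceq\bar Q$.

Now choose $p_*$ with $Q_{p_*}(\varepsilon)\ge\bar Q/2$. The Cauchy–Schwarz inequality and (3) give
$$Q_p(\varepsilon)\ge\frac{E_p[w;A_\varepsilon]^2}{E_pw^2}\succeq\bar Q .$$
This conclusion does not involve $p_*$. It gives $\mu(p_*)\succeq\bar Q$ for every choice of $p_*$. □

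Taking $\varepsilon^2=e^h\tau$ and using (6), we obtain, for $s\le\tau$ in the range (1) and $|\theta-\theta_0|\le2\Lambda\tau$,
$$N^{-o(1)}q(s)\le q(\tau)\le N^{o(1)}\frac\tau s\,q(s),\qquad Q_{(\theta,\tau)}(\sqrt\tau)\le N^{o(1)}q(\tau).\tag{10}$$

The next lemma says that other paths seldom imitate the critical orbit. We use repeatedly that, because $c_k\ne0$, tame paths spend an arbitrarily small fraction of time in $(-a,a)$ when $a$ is small.

**Lemma 8.** *For almost every $\theta_0\in\mathcal C$ there is $\beta>0$, independent of $\phi$, with the following property. Let $\sqrt L\le j\le CL$. Let $\mathcal M_j$ be the event that the signs of $X_{j+1:j+h}$ and $c_{j+1:j+h}$ differ in at most $\beta h$ places. For regular $H\le N^C$ depending on times up to $j$, and up to a negligible term,*
$$E[H;\mathcal M_j]\preceq|\Delta_j/\Delta_{j+h}|^{3/4}E[H]+E[H;X_0^2|\Delta_j|\le e^{-ch}].$$

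*Proof. Parameter cylinders.* Let $V\ni\theta_0$ be a short interval with rational endpoints. For a word $v$ of $k$ signs, let $\nu(v)$ be the measure of the set of $\theta\in V$ for which $c_{1:k}(\theta)$ has signs $v$. We claim that the word of $\theta_0$ satisfies
$$1\lesssim\nu(v)|\Delta_k|\lesssim1,\qquad \sqrt L\le k\le2b,\tag{11}$$
and that its set lies within distance $\lesssim1/|\Delta_k|$ of $\theta_0$. The lower bound follows from Lemma 2 and (2).

For the upper bound, let $\theta\in V$ share the word. Put $n_0=C\log(1/|\theta-\theta_0|)$, and let $n$ be the first index with $|\theta-\theta_0||\Delta_n|>n_0^{-K}$. Then $n\asymp n_0$. Lemma 2 and (iv) give $|c_n(\theta)-c_n|\ge cn_0^{-K}$. By (iii), the interval between these two points covers $J$ after $C\log n_0$ iterations of $f$.

While the two orbits have equal signs, the $i$th image of this interval lies within $e^{Ci}|\theta-\theta_0|$ of the interval between $c_{n+i}(\theta)$ and $c_{n+i}$. It then cannot cover $J$. Thus $k\le n+C\log n_0$, which gives $|\theta-\theta_0||\Delta_k|\le k^C$.

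*A coding inequality.* For each word $v$ of length $k$ and each $n\le k$, let $\pi(\cdot\mid v)$ be a subprobability on words $v'$ of length $n$. The parameters whose first $k+n$ signs $vv'$ satisfy $\pi(v'\mid v)>k^4\nu(vv')/\nu(v)$ have measure at most $|V|k^{-4}$. By the Borel–Cantelli lemma and (11), almost every $\theta_0$ therefore satisfies, for large $N$,
$$\pi(v'\mid v)\lesssim|\Delta_k/\Delta_{k+n}|,\qquad \sqrt L\le k\le b.\tag{12}$$
We use two choices of $\pi$. Both have rational parameters, so only countably many null sets arise. Write $\mathsf H$ for the binary entropy.

First, take the uniform law on those $v'$ that differ in at most $\beta_0n$ places from some earlier block of $vv'$ of the same length. The shift and the positions of the differences determine $v'$, so there are at most $ke^{\mathsf H(\beta_0)n}$ such words. For small $\beta_0$ and $n\asymp h$, (12) and (2) exclude the true continuation. Hence, for $1\le k\le b$ with $k\ne j+1$, the $n$ signs starting from $c_k$ and from $c_{j+1}$ differ in more than $\beta_0n$ places.

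Second, fix a parameter $\theta_v\in V$ with word $v$. Let $\pi(v'\mid v)$ be the fraction of $x\in I$ whose first $n$ signs under $f_{\theta_v}$ are within Hamming distance $2\beta n$ of $v'$, divided by $e^{\mathsf H(2\beta)n}$. Take $k=j$ and $n=h$. Over $h$ steps, the $f_{\theta_v}$-orbit of $x$ stays within $o(1)$ of any tame path from $x$, so their signs differ in $o(h)$ places. The values of $X_{j+1}$ compatible with $\Omega\cap\mathcal M_j$ therefore have measure
$$\lesssim e^{\mathsf H(2\beta)h}|\Delta_j/\Delta_{j+h}|.\tag{13}$$

*Conclusion.* Put $n=\lceil2\beta h/\beta_0\rceil$ and $d=e^{-Cn}$. If time $j+1$ is $d$-bound with index $k\ne j+1$, the path follows the orbit of $c_k$ to within $o(1)$ for $n$ steps. By the first choice, $\mathcal M_j$ then fails. If the index is $j+1$, then $X_0^2|\Delta_j|\le e^{-ch}$.

By Lemma 4a), the remaining paths contribute $\preceq E[H]/d$ times the measure (13). By (2), $d^{-1}e^{\mathsf H(2\beta)h}\le|\Delta_{j+h}/\Delta_j|^{1/4}$ when $\beta$ is small. □

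**Lemma 9.** *Let $\theta_0$ be as in Lemma 8, let $\tau$ be in the range (1), and let $|\hat\theta-\theta_0|\le\Lambda\tau$. Build $T$ by lines 3–5 of Algorithm 1. Then $E_pT^2\le N^{o(1)}\bar Q$ on $\mathcal S$. Moreover, there is $K_*\ge N^{-o(1)}\bar Q/\tau$ such that, on $\mathcal S$,*
$$K_*\lesssim-\mathcal T^{-1}\partial_\theta E_{\theta,\tau}T\lesssim K_*,\qquad |E_{\theta_0,s}T-E_{\theta_0,\tau}T|\lesssim K_*\tau .$$

*Proof.* By Lemma 2, $\hat\Delta_k\sim\Delta_k$ and $|\hat c_k-c_k|\le C/\Lambda$ for $k\le m$. So $m\asymp L$, $|\Delta_m|\asymp1/(\Lambda^2\tau)$, and $j$ is adapted to $\varepsilon$. Also $\varepsilon^2/\tau\asymp|\Delta_m/\Delta_j|/\Lambda$. By (2), Lemma 7 applies with $p_*=(\hat\theta,\tau)$.

On $\Omega$ we have $E[\tilde\Psi^2\mid X]\le e^{Ch^2\log h}=N^{o(1)}$, which proves the second-moment bound. Put
$$G=E[T\mid X]=W\Psi(e^X),\qquad \kappa=\mu(p_*)/\varepsilon,\qquad K_*=\kappa|\Delta_m|^{1/2}.$$
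Then $\kappa\succeq\bar Q/\varepsilon\succeq\varepsilon$, and $K_*\asymp\kappa/(\Lambda\sqrt\tau)\ge e^{ch}$. By (3) and Lemma 7, the $W$-weighted density of $X_0$ on $[-\varepsilon,\varepsilon]$ agrees with $\kappa$ up to $\lesssim$, throughout $\mathcal S$. We suppress negligible terms.

On $\Omega$, Lemma 2 and the definition of $\Psi$ give three bounds:

- $0\le\Psi\lesssim\min\{1,(X_0^2|\Delta_m|+1/\Lambda)^2\}$ always;
- $\Psi\gtrsim1$ when $e^{-\ell^2}\le X_0^2|\Delta_m|\le2e^{-\ell^2}$;
- $\Psi\le e^{-ch^2}$ off $\mathcal M_j$, since a fixed fraction of the terms in the sum is then bounded below.

The first two bounds, together with (7), give
$$\begin{aligned}
K_*&\lesssim E[G/X_0^2;\ 4s\le X_0^2\le\varepsilon^2]\lesssim K_*\{1+\Lambda^{-1}(\tau/s)^{1/2}\},\\
E[G/s;\ X_0^2<4s]&\lesssim K_*\Lambda^{-1}(\tau/s)^{1/2},\\
E[G/X_0^2;\ |X_0|>\varepsilon]&\preceq\bar Q/\varepsilon^2\le e^{-ch}K_* .
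\end{aligned}\tag{14}$$

For $i\ne0$ with $-B-b\le i<j$, apply Lemma 8 to $H=W/(X_i^2+s)$. By the Cauchy–Schwarz inequality and (7), $E[H]\preceq\bar Q/s$. The second term in Lemma 8 is $\preceq e^{-ch}\varepsilon/\sqrt s$, by the estimates for $i\ne0$ in the proof of Lemma 7. Since $\bar Q\preceq K_*\tau|\Delta_m/\Delta_j|^{1/2}$ and $\varepsilon\preceq K_*\sqrt\tau$, we obtain
$$\sum_{i\ne0}E\Big[\frac G{X_i^2+s}\Big]\le e^{-ch}K_*\frac\tau s .\tag{15}$$

Now differentiate $EG$, using (8) for $-B\le t\le j$. The last terms of (8) total $\preceq1$, by (4) and (9). For $t>j$ differentiate directly, which gives at most $e^{Ch}EW\le N^{o(1)}\bar Q^{1/2}$. Both contributions are at most $e^{-ch}K_*$. By (9), (14) and (15), either derivative is
$$\lesssim K_*\{1+\Lambda^{-1}(\tau/s)^{1/2}+e^{-ch}\tau/s\}.$$
Setting $s=\tau$ gives the upper bound on the slope. Integrating over $s$ gives the last claim of the lemma.

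For the lower bound, put $\Sigma=\sum_{-B\le t\le j}S_t$. Suppose that $|X_0|\le\varepsilon$ and that $X_i^2\ge4s$ for $-B-b\le i<j$. Then every $\zeta_t$ equals one. By Lemma 2, the terms of $\Sigma$ with $i=0$ sum to
$$\frac{f''(X_0)}{f'(X_0)^2}\sum_{t=1}^j\frac1{D_{1,t}}=-\frac{\mathcal T+o(1)}{X_0^2}.$$
By (9), each other term is $\lesssim1/|X_iX_k|$ for some $i\ne0$ and $|k-i|\le b$. The arithmetic–geometric mean inequality handles the case $k=0$. Using (9) on all remaining paths, we obtain, on $\Omega$,
$$-\frac\Sigma{\mathcal T}\ge\frac{1\{4s\le X_0^2\le\varepsilon^2\}}{2X_0^2}-e^{C\ell^5}\Big[\sum_{i\ne0}\frac1{X_i^2+s}+\frac{1\{X_0^2<4s\}}s+\frac{1\{|X_0|>\varepsilon\}}{X_0^2}\Big].$$
Multiply by $G\ge0$ and set $s=\tau$. By (14) and (15), the first term has expectation $\gtrsim K_*$, and the rest has expectation $\lesssim K_*/\Lambda$. □

Windows more than $2B$ apart have negligible covariance. Hence, on $\mathcal S$,
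$$\operatorname{Var}_p(\bar T)\le N^{o(1)}\bar Q/N,\qquad \bar Q\succeq q(\tau).\tag{16}$$

### A.1. Proof of Theorem 1

The upper bound follows from Lemmas 5 and 6. For the lower bound, apply Lemma 9 with $\hat\theta=\theta_0$ and $\tau=\sigma$. The Cramér–Rao inequality and (16) show that the information is at least
$$\frac{(\partial_\theta E\bar T)^2}{\operatorname{Var}(\bar T)}\ge N^{1-o(1)}\frac{q(\sigma)}{\sigma^2}.\qquad\square$$

### A.2. Proof of Theorem 2

a) Summing the state equation gives $N^{-1}\sum_te^{X_t}=\theta_0+O_P(N^{-1/2})$. So $|\hat\theta-\theta_0|\le R$ initially, with probability tending to one. We show that this persists after each iteration with $R>\delta/3$. The hypothesis and the bound $q(\tau)\le\tau^{1/2-o(1)}$ force $\delta\ge N^{-2}$, so all these iterations take place.

At such an iteration, (10) gives $NR^2q(\tau)/\tau^2\ge N^{\gamma-o(1)}$. There are only $N^{o(1)}$ possible values of $R$, of $\hat\theta$ within $R$ of $\theta_0$, and of the grid point. By (16), Chebyshev's inequality and a union bound, with probability tending to one all the averages lie within
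$$N^{\gamma/4}(\bar Q/N)^{1/2}\le N^{-\gamma/4+o(1)}K_*R$$
of their means.

The data have noise $\sigma$ and the simulations have noise $\tau$. Either these are equal or $\tau=R/\Lambda$. By Lemma 9, the resulting difference of means is $\lesssim K_*R/\Lambda$. The grid point nearest to $\theta_0$ therefore has $|\bar T_\theta-\bar T|\lesssim K_*R/\Lambda$, and so does the minimizer. The lower bound on the slope shows that the new error is $\lesssim R/\Lambda$, hence at most $R/2$.

Once $R\le\delta/3$, all later iterations together move the estimate by at most $2R$. The final error is at most $\delta$.

b) It suffices to integrate over a set $E\subset\mathcal C$ on which (i)–(iii) hold with common constants, because such sets exhaust $\mathcal C$ up to a null set. Lemmas 2–7 and (10) are uniform on $E$. Let $E_N$ be the part of $E$ where $\mathcal I_N(\theta,\delta)\le N^{-\gamma}$. If $E_N$ is nonempty, the bound $q(\tau)\ge\tau^{1+o(1)}$ gives $\delta\le N^{-1/2}$.

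Put $\delta'=N^{\gamma/4}\delta$ and $\tau=\delta'\vee\sigma$. For $\theta,\theta'\in E_N$ within $\delta'$ of each other, follow the path
$$(\theta,\sigma)\to(\theta,\tau)\to(\theta',\tau)\to(\theta',\sigma).\tag{17}$$
The first and last legs are trivial unless $\tau=\delta'$. By Lemma 6 and (10), the squared Hellinger distance between the laws of the data at the two ends is at most
$$N^{o(1)}\{\mathcal I_N(\theta,\delta')+\mathcal I_N(\theta',\delta')\}\le N^{o(1)}(\delta'/\delta)^2N^{-\gamma}\to0 .$$

Partition the parameter range into intervals of length $\delta'$. Within one interval, the laws indexed by $E_N$ are within $o(1)$ in total variation of a single law. The interval therefore contributes at most $2\delta+o(\delta')=o(\delta')$ to the integral. Summing over the intervals proves the claim. □

### A.3. Proof of Theorem 3

Take $N=\lceil1/\tau\rceil$ and $p=(\theta_0,\tau)$. Let $n$ be adapted to $\sqrt\tau$.

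a) The bounds $\tau\preceq q(\tau)\preceq\sqrt\tau$ follow from (4). By Lemmas 5 and 4a), together with (5),
$$q(\tau)\preceq e^{C\phi(n+1)}E[P(A_{\sqrt\tau}\mid Y_{-M:-1})^2]\preceq e^{C\phi(n+1)}\tau .$$
Since $n\le C\log(1/\tau)$, with constants independent of $\phi$, the claim follows.

b) Divide the times from $j_0=\lceil\sqrt L\rceil$ to $n$ into blocks of length $h$, discarding the remainder. Let $F_j$ be the event that, in every block up to time $j$, the counts are at most $L^2$ and the signs of $Y_k-\phi$ and $c_k$ differ in at most $\beta h/3$ places. Then $P(F_j\mid X)$ is regular.

Choose $a$ so that a tame path spends at most $\beta h/6$ steps of a block in $(-a,a)$. At the other times, $Y_k-\phi$ has a sign different from that of $X_k$ with probability at most $e^{-c\phi}$. Off $\mathcal M_j$, passing the next block requires at least $\beta h/2$ such errors. For large $\phi$ this has probability at most
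$$2^he^{-c\phi\beta h/2}\le|\Delta_j/\Delta_{j+h}| .$$
Lemma 8, (2) and (4) now give
$$P(F_{j+h})\le|\Delta_j/\Delta_{j+h}|^{1/2}P(F_j)+\Lambda^C|\Delta_j|^{-1/2}.$$

Thus $|\Delta_j|^{1/2}P(F_j)$ starts below $e^{C\sqrt L}$ and increases by at most $e^{Ch}$ per block. The final event $F$ satisfies $P(F)\le\tau^{1/2-o(1)}$.

On $A_{\sqrt\tau}\cap\Omega$, the path has the signs of the critical orbit up to time $n$. For large $\phi$, each block then fails with probability at most $e^{-ch}$. So $P(F\cap A_{\sqrt\tau})\succeq\sqrt\tau$. The Cauchy–Schwarz inequality gives
$$q(\tau)\succeq\frac{P(F\cap A_{\sqrt\tau})^2}{P(F)}\ge\tau^{1/2+o(1)}.\qquad\square$$

### A.4. Proof of Theorem 4

Restrict to a set $E$ as in the proof of Theorem 2b). For a feature $v$, apply (8) to $\Phi=E[v\mid X]$. On $\Omega$, this function and its partial derivatives are bounded. By (9) and (4), the derivatives of $Ev$ in $\theta$ and $s$ are $\preceq s^{-1/2}$.

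Put $\delta'=N^{-1}+(\sigma/N)^{1/2}$ and $\tau=\delta'\vee\sigma$. Along (17), the mean changes by $\preceq\delta'/\sqrt\tau\le CN^{-1/2}$. By forgetting, each sample average has variance $\preceq1/N$.

For each parameter interval of length $\delta'$, there is therefore a set of $N^{o(1)}$ values that contains the vector of rounded averages with probability $1-o(1)$, uniformly over the points of $E$ in that interval. The corresponding estimates lie within $N^{-\gamma}\delta'$ of at most a fraction $N^{o(1)-\gamma}$ of the interval. Summing over the intervals completes the proof. □
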